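# A Sharp Threshold for Transferring Gaussian Policies from Replicated Linear-Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Li and Xu showed that iterative policy optimization (IPO) for entropy-regularized linear-quadratic control (LQC) converges super-linearly when started from the optimal policy of a sufficiently close environment. This paper determines how far such a transfer can reach. The source consists of $m$ copies of a fixed stabilizable system with positive definite costs. The target is any environment within spectral-norm distance $\delta$, and policies are Gaussian with linear mean. The threshold is the optimal $H_\infty$ stability radius $r_\star$ of one copy. For $\delta<r_\star$, a single source policy brings IPO into its super-linear phase after a number of steps independent of $m$. For $\delta>r_\star$ and large $m$, there is a distribution of targets under which every policy has finite cost with probability at most $e^{-cm^2}$. Hence $e^{\Omega(m^2)}$ source policies, or adaptive exact policy evaluations, are needed merely to start IPO. The exponent $m^2$ is optimal up to the radius at which unstabilizable targets appear.

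## 1. Introduction

Policy-based reinforcement learning improves a policy that is already available. Over an infinite horizon, that first policy must have finite cost, since otherwise there is no value function to improve. Transfer learning offers a natural supply of first policies, namely the solutions of environments that are already understood.

Guo, Li and Xu [13, Section 6] justified this practice for entropy-regularized LQC. They proved that IPO converges super-linearly from the optimal policy of a source environment, provided the target is close enough. Their condition is only sufficient. One could hope to go further by training the source differently, by allowing a few slow iterations, or by keeping a library of policies from many sources.

**Our work.** We find the limit of all three improvements for sources made of $m$ identical subsystems, which the target may couple arbitrarily. Replication increases the dimension while leaving the norms of the system and Riccati matrices unchanged.

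Let $\mathrm{Lib}_m(\delta)$ be the smallest number of Gaussian policies such that, in each target within distance $\delta$, one of them has finite cost. Let $r_\star$ be the optimal $H_\infty$ stability radius of one subsystem, and let $r_u\ge r_\star$ be its distance to unstabilizability. For every stabilizable subsystem we prove that, as $m\to\infty$,

$$
\mathrm{Lib}_m(\delta)=
\begin{cases}
1, & \delta<r_\star,\\
\exp(\Theta(m^2)), & r_\star<\delta<r_u,\\
\infty, & \delta\ge r_u .
\end{cases}
$$

In the first two regimes, the policies can be chosen so that IPO reaches accuracy $\varepsilon$ per subsystem in $O(1)+\log_2\log_2(1/\varepsilon)$ steps (Theorems 4.1 and 6.1).

The main result is the lower bound (Theorem 5.1). It places no restriction on the size or structure of the gains. It also counts every finite cost as a success, however large, so it does not follow from a packing of near-optimal policies.

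The hard targets carry finitely many perturbations on randomly rotated groups of copies, plus a small Gaussian matrix. Suppose some gain has finite cost with probability $e^{-o(m^2)}$. We show that its regularized resolvent is then bounded in mean square (Lemma 5.4). Averaging that resolvent over the copies gives one dynamic controller for a single subsystem that withstands all the perturbations. The perturbations are chosen to make this impossible.

The constant $c$ is not explicit, and the case $\delta=r_\star<r_u$ is left open. The lower bound does not cover nonlinear or history-dependent policies. It also does not cover learners that observe unstable trajectories or lower the discount factor, as in [20].

**Related works on policy iteration and robust control.** The gain update of IPO is Hewer's iteration [14], whose global linear rate was bounded in [10]. The link between stability radii, quadratic stabilization and $H_\infty$ control is classical [3, 15, 17]. Theorem 4.1 combines these known ideas and is included to show that the threshold is attained. For unstructured *dynamic* uncertainty, time-varying controllers are known not to enlarge the optimal margin [16]. Our perturbations are constant matrices, for which finite libraries do enlarge it. Theorem 5.1 gives the price of any enlargement.

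**Related works on controller coverings.** Finite stabilizing libraries for compact families appear in [2, 12]. The closest quantitative results we know are a tight bound $2^n$ of Fu [11] for a different family of plants, and the tight bounds of Preiss and Sukhatme [21] for near-optimal coverings of scalar systems. A related measure of task complexity is studied in [7]. The exponential sample-complexity bounds of [24, 27] rest on pairs of systems, which two policies cover. We are not aware of an earlier result that locates the radius at which the library size jumps.

**Related works on random matrices.** Large deviations at speed $N^2$ for an undeformed real Gaussian matrix are due to [4]. Gaussian regularization of non-normal matrices goes back to [22], and a resolvent condition like that of Lemma 5.4 describes the typical spectrum in [5]. We need a version for very rare events and for pencils with a nearly singular leading coefficient.

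Three devices are borrowed. We reveal a Gaussian matrix along a trajectory, as in the control lower bound of [6]. We bound a hole probability through many Taylor coefficients, as in [23]. We derive a subordination identity [25] from the invariance of Haar measure, as in [19].

**Notations and organization.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The spectral radius is $\rho(\cdot)$, the singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $|x|_P^2=x^*Px$. A bar denotes complex conjugation. Real subspaces are identified with their complexifications.

Section 2 formulates the problem, and Section 3 collects deterministic tools. Sections 4, 5 and 6 treat a single policy, the lower bound, and libraries. All lemmas are proved in Section 7.

## 2. Regularized LQC and the Transfer Problem

### 2.1. Problem formulation

An *environment* is a real matrix $\theta=[A,B]$ with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times k}$. The state follows $x_{t+1}=Ax_t+Bu_t+w_t$, where the noises are independent and centered with covariance $W$. A *Gaussian policy* is $\pi(\cdot|x)=\mathcal N(-Kx,\Sigma)$ with $\Sigma\succ0$. Its cost is

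$$
C_\theta(K,\Sigma)=\mathbb E\sum_{t\ge0}\gamma^t\big(|x_t|_Q^2+|u_t|_R^2+\tau\log\pi(u_t|x_t)\big).
$$

We assume $\gamma\in(0,1)$, $\tau>0$, $Q\succ0$, $R\succ0$ and $D:=\mathbb E x_0x_0^\top\succ0$. The cost is then finite exactly when $\rho(A-BK)<\gamma^{-1/2}$. We call such a gain *admissible*, and we call $\theta$ *stabilizable* if it has an admissible gain.

For admissible $K$, define

$$
P_K=Q+K^\top RK+\gamma(A-BK)^\top P_K(A-BK),\qquad M_K=R+\gamma B^\top P_KB.
$$

By [13, Section 3],

$$
C_\theta(K,\Sigma)=\operatorname{Tr}\Big(P_K\big(D+\tfrac{\gamma}{1-\gamma}W\big)\Big)+\frac{\operatorname{Tr}(\Sigma M_K)-\frac\tau2\log\det(2\pi e\Sigma)}{1-\gamma}. \tag{2.1}
$$

The algorithm of [13, Section 5] is

$$
K^{(t+1)}=\gamma M_{K^{(t)}}^{-1}B^\top P_{K^{(t)}}A,\qquad \Sigma^{(t+1)}=\tfrac\tau2M_{K^{(t)}}^{-1}. \tag{IPO}
$$

Its admissible fixed point is the optimal policy $(K^*,\Sigma^*)$. We write $C_\theta^*$ for the optimal cost and $P^*_\theta=P_{K^*}$.

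### 2.2. Libraries and critical radii

Fix a stabilizable $\theta$. The *source* is $\theta\otimes I_m$, and the *targets* form the ball

$$
\mathcal B_m(\delta)=\{\hat\theta\in\mathbb R^{nm\times(n+k)m}:\|\hat\theta-\theta\otimes I_m\|\le\delta\}.
$$

Targets use the data $Q\otimes I_m$, $R\otimes I_m$, $D\otimes I_m$ and $W\otimes I_m$. The number $\mathrm{Lib}_m(\delta)$ is the least size of a subset of $\mathbb R^{km\times nm}$ containing an admissible gain for every target. Define

$$
r_\star=\sup_{K\text{ admissible for }\theta}\ \Big(\max_{|z|=\gamma^{-1/2}}\Big\|\begin{bmatrix}I\\-K\end{bmatrix}(zI-A+BK)^{-1}\Big\|\Big)^{-1},
$$

$$
r_u=\min_{|z|\ge\gamma^{-1/2}}\sigma_n([zI-A,\,-B]).
$$

For example, the scalar environment $\theta=[0,b]$ has $r_\star=\gamma^{-1/2}$ and $r_u=(\gamma^{-1}+b^2)^{1/2}$. The middle regime can therefore be arbitrarily wide.

**Normalization.** From now on we multiply all environments and radii by $\sqrt\gamma$. Admissibility then means $\rho(A-BK)<1$, and $\gamma$ disappears from $P_K$, $M_K$, (IPO) and the two radii. Constants may depend on $\delta$ and on the data of one copy, but never on $m$.

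## 3. Analysis of IPO and Closed-Loop Responses

The first lemma is Hewer's convergence theorem [14], with the dependence on $m$ tracked.

**Lemma 3.1 (Uniform convergence of IPO).** *For all $\delta,p>0$ there is $t_0$ with the following property. If $\hat\theta\in\mathcal B_m(\delta)$ and $K^{(0)}$ is admissible for $\hat\theta$ with $\|P_{K^{(0)}}\|\le p$, then (IPO) in $\hat\theta$ satisfies*

$$
C_{\hat\theta}(K^{(t)},\Sigma^{(t)})-C^*_{\hat\theta}\le m\,2^{-2^{t-t_0}}\qquad(t\ge t_0). \tag{3.1}
$$

Following [26], we describe dynamic controllers for one copy by their closed-loop maps. A *response* is a bounded holomorphic function $\Phi:\{|z|>1\}\to\mathbb C^{(n+k)\times n}$ such that

$$
\Phi(\infty)=0,\qquad [zI-A,\,-B]\,\Phi(z)=I.
$$

Write $\|\Phi\|_\infty=\sup_{|z|>1}\|\Phi(z)\|$. For admissible $K$, the matrix function in the definition of $r_\star$ is a response.

**Lemma 3.2 (From a response to a gain).** *Let $0<\delta_1<\delta_2$, and suppose some response has $\|\Phi\|_\infty\le1/\delta_2$. Then there are $P\succeq I$ and $K$ such that, for all $x,w$,*

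$$
|x|^2+|Kx|^2+|(A-BK)x+w|_P^2\le|x|_P^2+\delta_1^{-2}|w|^2. \tag{3.2}
$$

*This $K$ is the optimal gain of $\theta$ for cost matrices $(\widetilde Q,I)$ with some $\widetilde Q\succeq I$. Moreover, every response satisfies $\|\Phi\|_\infty\ge1/r_\star$.*

Beyond $r_\star$, finitely many perturbations defeat all responses of a given size.

**Lemma 3.3 (Finite test family).** *Let $\delta'>r_\star$ and $p<\infty$. There are $\Delta_1,\dots,\Delta_J\in\mathbb C^{n\times(n+k)}$ of norm at most $\delta'$ with the following property. For every response with $\|\Phi\|_\infty\le p$, the matrix $I-\Delta_j\Phi(z)$ is singular for some $j$ and some $|z|>1$.*

## 4. Transfer with a Single Policy

**Theorem 4.1 (Transfer below $r_\star$).** *Let $\theta$ be stabilizable and $\delta<r_\star$. There are $\widetilde Q\succ0$ and $t_0$ such that, for every $m$, the optimal policy of the source for the cost matrices $(\widetilde Q\otimes I_m,I)$ has finite cost in every $\hat\theta\in\mathcal B_m(\delta)$. Started from this policy, (IPO) satisfies (3.1) for the original costs.*

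*Proof.* Choose $\delta<\delta_1<\delta_2<r_\star$. By the definition of $r_\star$ and the maximum principle, Lemma 3.2 applies. Inequality (3.2) remains true when all matrices are tensored with $I_m$, and we keep the names $P,K$.

Put $F=\hat A-\hat BK$ and take $w=(\hat\theta-\theta\otimes I_m)\begin{bmatrix}x\\-Kx\end{bmatrix}$. Since $|w|^2\le\delta^2(|x|^2+|Kx|^2)$, we obtain

$$
(1-\delta^2/\delta_1^2)(I+K^\top K)+F^\top PF\preceq P.
$$

Thus $K$ is admissible, and $P_K\preceq\max(\|Q\|,\|R\|)(1-\delta^2/\delta_1^2)^{-1}P$. Lemma 3.1 completes the proof. ∎

**Remark 4.2.** Changing the source cost matters. In the original scaling, take $\theta=[\gamma^{-1/2},1]$ and let $Q\to0$. Then $K^*\to0$, so the radius on which $K^*$ stays admissible tends to zero. In contrast, $r_\star\ge(1+\gamma)^{-1/2}$.

## 5. Lower Bound Beyond the $H_\infty$ Radius

**Theorem 5.1 (Failure of transfer above $r_\star$).** *Let $\theta$ be stabilizable and $\delta>r_\star$. There are $c>0$, $m_0$ and probability measures $\nu_m$ on $\mathcal B_m(\delta)$ such that, for all $m\ge m_0$ and all $K\in\mathbb R^{km\times nm}$,*

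$$
\nu_m\{\hat\theta:K\text{ is admissible for }\hat\theta\}\le e^{-cm^2}.
$$

*In particular, $\mathrm{Lib}_m(\delta)\ge e^{cm^2}$.*

**Corollary 5.2 (Exact policy evaluation).** *In the setting of Theorem 5.1, let a randomized algorithm adaptively submit $q$ Gaussian policies for evaluation in $\hat\theta\sim\nu_m$. Suppose a policy of infinite cost reveals only that its cost is infinite. Then the probability that some submitted policy has finite cost is at most $qe^{-cm^2}$.*

*Proof.* Fix the random seed. Until the first finite answer, the algorithm follows a fixed list of policies. Apply a union bound to that list. ∎

The proof of Theorem 5.1 uses two lemmas on random matrices. A *Gaussian matrix* will mean a real matrix with independent $\mathcal N(0,1/N)$ entries. For $\beta>0$, define the trimmed size

$$
[F]_\beta^2=\frac1N\sum_{i>\beta N}\sigma_i(F)^2 .
$$

Thus $\sqrt N[F]_\beta$ is the Frobenius distance from $F$ to the matrices of rank at most $\beta N$.

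**Lemma 5.3 (Large loop gain).** *Let $T_0\in\mathbb C^{N\times N}$, $U\in\mathbb C^{N\times a}$ and $V\in\mathbb C^{a'\times N}$ with $a,a'\le N$. Let $\Gamma$ be an $a\times a'$ Gaussian matrix. If $[VU]_\beta\ge20$ and $N\ge N_0(\beta)$, then*

$$
\mathbb P\big(\rho(T_0+U\Gamma V)\le1\big)\le e^{-c_0\beta^2N^2},
$$

*where $c_0>0$ is an absolute constant.*

**Lemma 5.4 (Rare stability bounds the resolvent).** *Fix $\eta,b>0$. Along a sequence $N\to\infty$, let $X,Z$ be deterministic real $N\times N$ matrices with $X$ invertible, $\|X\|\le1$ and $\|Z\|\le b$. Let $G$ be an $N\times N$ Gaussian matrix, and suppose that*

$$
\mathcal E=\big\{\|G\|\le b,\ \rho\big((Z+\eta G)X^{-1}\big)<1\big\}
$$

*has probability at least $e^{-o(N^2)}$. Then:*

1. *For each $\beta\in(0,1)$ and all large $N$, at most $2\beta N$ singular values of $X$ are below $\eta\sqrt\beta/20$.*
2. *For all $|z|>1$ and $\kappa>0$,*

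$$
\limsup\frac1N\operatorname{Tr}\big((zX-Z)(zX-Z)^*+\kappa^2I\big)^{-1}\le\eta^{-2}.
$$

We also use concentration on $SO(m)$ [18, Chapter 5]. If $O$ is Haar distributed and $f$ is real and $\lambda$-Lipschitz for the Frobenius norm, then for an absolute $c_1>0$,

$$
\mathbb P(|f(O)-\mathbb Ef(O)|>s)\le2e^{-c_1ms^2/\lambda^2}. \tag{5.1}
$$

*Proof of Theorem 5.1.*

**Step 1: the distribution.** Fix $\delta'\in(r_\star,\delta)$ and set

$$
N=nm,\qquad b=2+\sqrt{1+k/n}+\|\theta\|+\delta,\qquad \eta=(\delta-\delta')/b.
$$

Take $\Delta_1,\dots,\Delta_J$ from Lemma 3.3 with $p=2\sqrt n/\eta$, and put $\Delta_{J+j}=\overline{\Delta_j}$.

Let $O$ be Haar on $SO(m)$. From the vectors $O(e_{2a-1}+ie_{2a})/\sqrt2$, form $J$ disjoint groups of size $\lfloor m/(4J)\rfloor$. Let $\Pi_j$ project onto the span of group $j$. Put $\Pi_{J+j}=\overline{\Pi_j}$ and $\Pi_0=I-\sum_{j=1}^{2J}\Pi_j$. These projections are mutually orthogonal. The fractions $\alpha_j=\operatorname{rank}(\Pi_j)/m$ satisfy $\alpha_0\ge1/2$ and $\alpha_j\to1/(4J)$ for $j\ge1$. The matrix

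$$
\Delta=\sum_{j=1}^{2J}\Delta_j\otimes\Pi_j
$$

is real and has norm at most $\delta'$. Below, an $m\times m$ matrix such as $\Pi_j$ also stands for $I\otimes\Pi_j$.

Let $G'$ be an independent $N\times(n+k)m$ Gaussian matrix. Define $\nu_m$ as the law of

$$
\hat\theta=\theta\otimes I_m+\Delta+\eta G'
$$

conditioned on $\|G'\|\le b$. This event has probability tending to one, by (G2) in Section 7.2. On it, $\hat\theta\in\mathcal B_m(\delta)$.

**Step 2: a resolvent bound.** Suppose the theorem fails. Then, along a sequence $m\to\infty$, there are gains $K=K_m$ that are admissible with probability at least $e^{-o(m^2)}$. Put

$$
X=(I+K^\top K)^{-1/2},\quad \Psi=\begin{bmatrix}I\\-K\end{bmatrix}X,\quad Z=(\theta\otimes I_m+\Delta)\Psi,\quad G=G'\Psi .
$$

Since $\Psi$ is an isometry, $\|Z\|\le b$ and $G$ is a Gaussian matrix independent of $O$. The closed-loop matrix is $(Z+\eta G)X^{-1}$. The event $\mathcal E$ of Lemma 5.4 therefore has probability $p_m\ge e^{-o(m^2)}$. The set

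$$
\mathcal O_m=\{O:\mathbb P(\mathcal E\mid O)\ge p_m/2\}
$$

has Haar measure at least $p_m/2$.

For $|z|>1$ and $\kappa>0$, define

$$
L=zX-Z,\quad H=(LL^*+\kappa^2I)^{-1},\quad \widetilde H=(L^*L+\kappa^2I)^{-1},\quad T=\Psi L^*H .
$$

View a matrix $F$ as an array of blocks $F_{ab}$ indexed by pairs of copies, and set $\operatorname{tr}_mF=m^{-1}\sum_aF_{aa}$. Then

$$
\|\operatorname{tr}_mF\|\le\min\big(m^{-1/2}\|F\|_F,\ m^{-1}\|F\|_1\big),\qquad \operatorname{tr}_m(\Pi_jF)=\operatorname{tr}_m(F\Pi_j). \tag{5.2}
$$

For fixed $z,\kappa$, the matrices $\Pi_j,\Delta,H,\widetilde H,T$ are bounded in spectral norm and are Frobenius-Lipschitz functions of $O$. Both bounds are uniform in $m$ and $K$. By (5.1) and (5.2), $\operatorname{tr}_m$ of any fixed product of these and of bounded deterministic matrices deviates from its mean by $s$ with probability at most $Ce^{-c'm^2s^2}$.

Lemma 5.4 applies to every sequence $O_m\in\mathcal O_m$. Since $\mathcal O_m$ has measure at least $e^{-o(m^2)}$, concentration gives

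$$
\limsup m^{-1}\mathbb E\operatorname{Tr}H\le n/\eta^2. \tag{5.3}
$$

**Step 3: holomorphic limits.** By Arzelà–Ascoli, along a subsequence the limits

$$
\Phi_j(z,\kappa)=\lim\alpha_j^{-1}\mathbb E\operatorname{tr}_m(\Pi_jT),\qquad h(z,\kappa)=\lim m^{-1}\mathbb E\operatorname{Tr}H
$$

exist locally uniformly in $(z,\kappa)$. For $\kappa'<\kappa$, a comparison for each singular value of $L$ gives

$$
\|T_\kappa\|_F^2\le\operatorname{Tr}H_\kappa,\qquad
\|T_{\kappa'}-T_\kappa\|_F^2\le\operatorname{Tr}(H_{\kappa'}-H_\kappa),\qquad
\kappa^2\operatorname{Tr}H_\kappa^2\le\tfrac43\operatorname{Tr}(H_{\kappa/2}-H_\kappa).
$$

As $\kappa\downarrow0$, $h(z,\kappa)$ increases and stays below $n/\eta^2$. The first two inequalities and (5.2) show that $\Phi_j(z)=\lim_{\kappa\downarrow0}\Phi_j(z,\kappa)$ exists and is bounded. In particular,

$$
\|\Phi_0(z)\|\le2\sqrt n/\eta. \tag{5.4}
$$

Since $I-L^*HL=\kappa^2\widetilde H$, differentiation gives

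$$
d(L^*H)=-L^*H\,(dL)\,L^*H+\kappa^2\widetilde H\,(dL)^*H. \tag{5.5}
$$

Hence $\partial_{\bar z}T=\kappa^2\Psi\widetilde HXH$, whose nuclear norm is at most $\kappa^2\operatorname{Tr}H^2$. For a smooth $\varphi$ with compact support in $\{|z|>1\}$, the third inequality yields

$$
\Big\|\int\Phi_j(z,\kappa)\,\partial_{\bar z}\varphi\Big\|\le C\int|\varphi|\,\big(h(z,\kappa/2)-h(z,\kappa)\big).
$$

The right side tends to zero by dominated convergence. By Weyl's lemma, $\Phi_j$ agrees almost everywhere with a holomorphic function. We use this version. Identities and bounds obtained almost everywhere extend to it by continuity.

**Step 4: $\Phi_0$ is a response.** We have

$$
\big([zI-A,-B]\otimes I_m-\Delta\big)T=LL^*H=I-\kappa^2H.
$$

Multiply by $\Pi_0$, use $\Pi_0\Delta=0$, and apply $\alpha_0^{-1}\mathbb E\operatorname{tr}_m$. Letting $m\to\infty$ and then $\kappa\downarrow0$ gives $[zI-A,-B]\Phi_0(z)=I$, by (5.3).

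By part 1 of Lemma 5.4, all but $2\beta N$ singular values of $L$ are at least $|z|\eta\sqrt\beta/20-b$. When this number is positive, Cauchy–Schwarz gives

$$
N^{-1}\|T\|_1\le\big(2\beta N^{-1}\operatorname{Tr}H\big)^{1/2}+\big(|z|\eta\sqrt\beta/20-b\big)^{-1}.
$$

Thus $\limsup_{|z|\to\infty}\|\Phi_0(z)\|\le C\sqrt\beta$ for every $\beta$. So $\Phi_0(\infty)=0$.

**Step 5: $\Phi_0$ withstands every $\Delta_j$.** Let $\Omega$ be a real antisymmetric $m\times m$ matrix, and let $j\ge1$. The law of $O$ is invariant under $O\mapsto e^{s\Omega}O$. Differentiate $\mathbb E[\Pi_jT\Pi_0]$ at $s=0$ using (5.5). With $H'=\Psi\widetilde H\Psi^\top$ and $[\Omega,F]=\Omega F-F\Omega$, this gives

$$
0=\mathbb E\Big\{[\Omega,\Pi_j]T\Pi_0+\Pi_jT[\Omega,\Pi_0]+\Pi_jT[\Omega,\Delta]T\Pi_0-\kappa^2\Pi_jH'[\Omega,\Delta^\top]H\Pi_0\Big\}.
$$

Take $\Omega=e_ae_b^\top-e_be_a^\top$, extract block $(a,b)$, and average over all $m^2$ pairs. A term $F_1\Omega F_2$ becomes

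$$
\frac1{m^2}\sum_{a,b}\big((F_1)_{aa}(F_2)_{bb}-(F_1)_{ab}(F_2)_{ab}\big)=\operatorname{tr}_mF_1\,\operatorname{tr}_mF_2+O_{z,\kappa}(1/m).
$$

By concentration, expectations of these products factor in the limit. Use $\Pi_0\Pi_j=0$, $\Pi_0\Delta=0$ and $\Delta\Pi_j=\Delta_j\otimes\Pi_j$, and divide by $\alpha_0\alpha_j$. The first three terms converge to $-\Phi_0$, $\Phi_j$ and $-\Phi_j\Delta_j\Phi_0$, evaluated at $(z,\kappa)$. By (5.2), the fourth is asymptotically at most $C\kappa^2h(z,\kappa)^2$ in norm. Letting $\kappa\downarrow0$ gives

$$
\Phi_j-\Phi_0=\Phi_j\Delta_j\Phi_0 .
$$

Consequently $(I+\Delta_j\Phi_j)(I-\Delta_j\Phi_0)=I$ for all $j$ and all $|z|>1$. But $\Phi_0$ is a response satisfying (5.4). This contradicts the choice of the $\Delta_j$. ∎

## 6. Transfer with a Library

The exponent in Theorem 5.1 cannot be increased for $\delta<r_u$.

**Theorem 6.1 (Matching upper bound).** *Let $\theta$ be stabilizable and $\delta<r_u$. There are $C,t_0$ and, for each $m$, at most $e^{Cm^2}$ environments in $\mathcal B_m(\delta)$ with the following property. In every target, (IPO) started from the optimal policy of one of them satisfies (3.1).*

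*If instead $\delta\ge r_u$ and $m\ge2$, then $\mathrm{Lib}_m(\delta)=\infty$.*

The proof needs a bound that is uniform in the dimension. It also shows that for $\delta<r_u$ the hard targets of Theorem 5.1 have bounded optimal value matrices.

**Lemma 6.2 (Uniform Riccati bound).** *If $\delta<r_u$, all targets are stabilizable and*

$$
p:=\sup_m\sup_{\hat\theta\in\mathcal B_m(\delta)}\|P^*_{\hat\theta}\|<\infty.
$$

*Proof of Theorem 6.1.* Let $\theta'\in\mathcal B_m(\delta)$ have optimal gain $K$, value matrix $P$ and closed loop $F$. By Lemma 6.2,

$$
\|K\|^2\le p/\sigma_{\min}(R),\qquad \|F\|^2\le p/\sigma_{\min}(Q).
$$

So there is $\epsilon>0$, independent of $m$ and $\theta'$, such that $\|\hat\theta-\theta'\|\le\epsilon$ implies

$$
\hat F^\top P\hat F\preceq F^\top PF+\tfrac12\sigma_{\min}(Q)I,\qquad \hat F=\hat A-\hat BK.
$$

Then $\frac12\big(Q\otimes I_m+K^\top(R\otimes I_m)K\big)+\hat F^\top P\hat F\preceq P$. Hence $K$ is admissible for $\hat\theta$, with $\|P_K\|\le2p$. The ball has an $\epsilon$-net of size at most $(1+2\delta/\epsilon)^{n(n+k)m^2}$. Lemma 3.1 gives the first claim.

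For the second claim, choose $|z|\ge1$ and a unit vector $y$ with $|y^*[zI-A,-B]|=r_u$. Put $\Delta_1=yy^*[zI-A,-B]$ and $v=(e_1+ie_2)/\sqrt2$. The environment

$$
\hat\theta=\theta\otimes I_m+\Delta_1\otimes vv^*+\overline{\Delta_1\otimes vv^*}
$$

is real and lies in $\mathcal B_m(r_u)$. It satisfies $(y\otimes v)^*[zI-\hat A,-\hat B]=0$, so $z$ is an eigenvalue of every closed loop. ∎

## 7. Detailed Proofs

### 7.1. Proofs in Section 3

**Proof of Lemma 3.1.** Write $A,B,Q,R$ for the target data. Let $P_t,M_t,F_t$ be $P_K$, $M_K$ and $A-BK$ at $K=K^{(t)}$. Let $P_*,M_*,F_*$ be the same matrices at $K^*$, and put $E_t=P_t-P_*$.

The gain $K^{(t+1)}$ minimizes $Q+K^\top RK+(A-BK)^\top P_t(A-BK)$ in the semidefinite order. Comparison with $K^{(t)}$ shows that it is admissible and that $P_{t+1}\preceq P_t$. Comparison with $K^*$ then gives $0\preceq E_{t+1}\preceq F_*^\top E_tF_*$.

Put $q=\sigma_{\min}(Q)$. If $\|P_K\|\le p$, the Lyapunov equation gives

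$$
\|(A-BK)^s\|^2\le(p/q)(1-q/p)^s.
$$

Hence $\|E_t\|\le(p^2/q)(1-q/p)^t$. Direct substitution also gives

$$
K^{(t+1)}-K^*=M_t^{-1}B^\top E_tF_*,
$$

$$
E_{t+1}=\sum_{s\ge0}(F_{t+1}^s)^\top(K^{(t+1)}-K^*)^\top M_*(K^{(t+1)}-K^*)F_{t+1}^s .
$$

Thus $\|E_{t+1}\|\le C\|E_t\|^2$, with $C$ independent of $m$.

Finally, $M_t\preceq M_{t-1}$ gives $\operatorname{Tr}(\Sigma^{(t)}M_t)\le\operatorname{Tr}(\Sigma^*M_*)$, and

$$
\log\det(M_{t-1}M_*^{-1})\le\operatorname{Tr}(M_*^{-1}B^\top E_{t-1}B).
$$

By (2.1), the cost gap is at most $C'm\|E_{t-1}\|$. The linear and quadratic bounds on $E_t$ now give (3.1). ∎

**Proof of Lemma 3.2.** We use the dynamic-game argument of [3]. Averaging $\Phi(z)$ with $\overline{\Phi(\bar z)}$, we may assume that

$$
\Phi(z)=\sum_{s\ge0}\begin{bmatrix}X_s\\U_s\end{bmatrix}z^{-s-1}
$$

has real coefficients. Then $X_0=I$ and $X_{s+1}=AX_s+BU_s$. Put $w_{-1}=x_0$ and apply the control $u_s=\sum_{j=0}^sU_{s-j}w_{j-1}$, which does not depend on $w_s$. By Parseval,

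$$
\sum_{s\ge0}(|x_s|^2+|u_s|^2)\le\delta_2^{-2}\Big(|x_0|^2+\sum_{s\ge0}|w_s|^2\Big). \tag{7.1}
$$

For $0\preceq P\prec\delta_1^{-2}I$, define $\widetilde P\succeq P$ and $\mathcal R(P)$ by

$$
|y|^2_{\widetilde P}=\max_w\big(|y+w|_P^2-\delta_1^{-2}|w|^2\big),\qquad
|x|^2_{\mathcal R(P)}=\min_u\big(|x|^2+|u|^2+|Ax+Bu|^2_{\widetilde P}\big).
$$

Set $P_0=0$ and $P_{i+1}=\mathcal R(P_i)$. Suppose $P_0,\dots,P_i\preceq\delta_2^{-2}I$. For $0\le s\le i$, let $w_s$ be the maximizer for $P_{i-s}$ and $y=Ax_s+Bu_s$. Let $w_s=0$ afterwards. For $0\le s\le i$,

$$
|x_s|^2+|u_s|^2-\delta_1^{-2}|w_s|^2\ge|x_s|^2_{P_{i-s+1}}-|x_{s+1}|^2_{P_{i-s}} .
$$

Summing and using (7.1) gives $P_{i+1}\preceq\delta_2^{-2}I$. Since $\mathcal R$ is monotone, the $P_i$ increase to a fixed point $P$ with $I\preceq P\preceq\delta_2^{-2}I$.

The minimizing gain $K=(I+B^\top\widetilde PB)^{-1}B^\top\widetilde PA$ satisfies (3.2). Taking $w=0$ shows that it is admissible. With $\widetilde Q=I+\widetilde P-P$,

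$$
\widetilde P=\widetilde Q+K^\top K+(A-BK)^\top\widetilde P(A-BK),
$$

so $K$ is optimal for $(\widetilde Q,I)$.

Inequality (3.2) extends to complex vectors. For $|z|=1$ and $x=(zI-A+BK)^{-1}w$, it reads $|x|^2+|Kx|^2\le\delta_1^{-2}|w|^2$. Thus $r_\star\ge\delta_1$. Letting $\delta_1\uparrow\delta_2=1/\|\Phi\|_\infty$ proves the last claim. ∎

**Proof of Lemma 3.3.** Let $\Phi$ be a response. By Lemma 3.2, there are $|z_0|>1$ and a unit vector $y$ such that $v=\Phi(z_0)y$ has $|v|>1/\delta'$. The matrix $\Delta=yv^*/|v|^2$ has norm less than $\delta'$.

The function $\det(I-\Delta\Phi(z))$ vanishes at $z_0$ and equals $1$ at infinity. By Hurwitz's theorem, the same $\Delta$ works for all responses near $\Phi$ in the topology of locally uniform convergence. By Montel's theorem in the variable $1/z$, the responses of norm at most $p$ form a compact set. Take a finite subcover. ∎

### 7.2. Proofs in Section 5

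We use three published facts about Gaussian matrices.

- **(G1)** A $\lambda$-Lipschitz function for the Frobenius norm deviates from its mean, or from its median, by more than $s$ with probability at most $2e^{-Ns^2/(2\lambda^2)}$ [8].
- **(G2)** For $a\ge a'$, the singular values of an $a\times a'$ Gaussian matrix lie between $(\sqrt a-\sqrt{a'})/\sqrt N-s$ and $(\sqrt a+\sqrt{a'})/\sqrt N+s$ with probability at least $1-2e^{-Ns^2/2}$ [8].
- **(G3)** Let $L_0$ be deterministic complex $N\times N$ matrices, and suppose the empirical spectral distribution of $L_0L_0^*$ converges to $\mu$. Put $L=L_0-\eta G$. Then $N^{-1}\operatorname{Tr}(LL^*+\kappa^2I)^{-1}$ converges in probability to a number $h$ satisfying the following equation [9, Theorem 1.1]:

$$
h=\int\frac{1+\eta^2h}{s+\kappa^2(1+\eta^2h)^2}\,d\mu(s).
$$

**Proof of Lemma 5.3.** Put $\Lambda=VU$. Since $\|\Lambda\|_F^2\ge400N$, some column of $\Lambda$, say the first, has norm at least $20$. Write $\Gamma=e_1g^\top+\Gamma'$, where the first row of $\Gamma'$ is zero. Set

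$$
T_1=T_0+U\Gamma'V,\qquad v_j=T_1^jUe_1,\qquad y_j=Vv_j .
$$

Let $\mathcal Y_j$ be the span of the real and imaginary parts of $y_0,\dots,y_{j-1}$. Put $d_j=\operatorname{dist}(y_j,\mathcal Y_j)$, so that $d_0\ge20$. When $d_j>0$, the component of $y_j$ orthogonal to $\mathcal Y_j$ can be written as

$$
e^{i\phi}(\ell q+iq'),\qquad \ell\ge d_j/\sqrt2, \tag{7.2}
$$

where $q,q'\in\mathcal Y_j^\perp$ are real and orthogonal, and $|q|=1$.

*Growth of $d_j$.* Let $r=\lfloor\beta N/2\rfloor$, $j_*=\lfloor\beta N/8\rfloor$ and $j<j_*$. Condition on $\Gamma'y_0,\dots,\Gamma'y_{j-1}$. Since $v_{i+1}=T_0v_i+U\Gamma'y_i$, this determines $v_j$, $y_j$ and $\mathcal Y_{j+1}$. Each queried direction is determined by earlier answers, so the restriction of $\Gamma'$ to $\mathcal Y_j^\perp$ keeps its Gaussian law.

Condition also on $\Gamma'q'$. Then

$$
d_{j+1}=|w+\ell\,\Pi\Lambda\Gamma'q|,
$$

where $w$ is fixed and $\Pi$ projects onto $\mathcal Y_{j+1}^\perp$. The vector $\Gamma'q$ is $\mathcal N(0,I/N)$ on $e_1^\perp$.

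Let $s_1\ge s_2\ge\cdots$ be the nonzero singular values of $\Pi\Lambda$, viewed as a real-linear map on real vectors in $e_1^\perp$. Then $\sum_{i>r}s_i^2=\|\Pi\Lambda\Pi'\|_F^2$ for a real projection $\Pi'$ of corank at most $r+1$. The matrix $\Pi\Lambda\Pi'$ differs from $\Lambda$ by rank at most $r+2j+3\le\beta N$. Therefore $\sum_{i>r}s_i^2\ge400N$.

Put $S=\sum_i\min(s_i,s_r)^2\ge400N$ and $\lambda_i=\min(s_i,s_r)^2/S\le1/r$. For independent standard normal variables $\omega_i$ and fixed reals $c_i$, the weighted arithmetic–geometric mean inequality gives

$$
d_{j+1}^2\ge\frac{\ell^2}N\sum_is_i^2(\omega_i+c_i)^2\ge200\,d_j^2\prod_i|\omega_i+c_i|^{2\lambda_i}.
$$

For $0\le s\le1/2$, we have $\mathbb E|\omega_i+c_i|^{-s}\le(\mathbb E|\omega_i|^{-1/2})^{2s}\le3^s$. Take $p=r/2$, so that $p\lambda_i\le1/2$. The conditional expectation of $d_{j+1}^{-p}$ is then at most

$$
(3/\sqrt{200})^p\,d_j^{-p}\le4^{-p}d_j^{-p}.
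$$

By induction and Markov's inequality, $\mathbb P(d_j\le2^j)\le2^{-pj}$. So, outside an event of probability $N2^{-pj_*/2}$,

$$
d_j\ge2^j\qquad\text{for all }j_*/2\le j\le j_*. \tag{7.3}
$$

*The first row.* Fix $\Gamma'$ satisfying (7.3), and put $T=T_1+Ue_1g^\top V$. As formal power series,

$$
\det(I-\zeta T)=\det(I-\zeta T_1)\Big(1-\sum_{j\ge0}\zeta^{j+1}g^\top y_j\Big).
$$

Taking logarithms shows that $\operatorname{Tr}T^{j+1}$ equals $(j+1)g^\top y_j$ plus a function of $g^\top y_0,\dots,g^\top y_{j-1}$. If $\rho(T)\le1$, then $|\operatorname{Tr}T^{j+1}|\le N$ for every $j$.

Condition on the projection of $g$ onto $\mathcal Y_j$, which determines all earlier traces, and on $g^\top q'$. By (7.2), the bound $|\operatorname{Tr}T^{j+1}|\le N$ confines $\ell g^\top q$ to an interval of length $2N$. Its conditional probability is at most $2N^{3/2}/d_j$. Altogether,

$$
\mathbb P(\rho(T)\le1)\le N2^{-pj_*/2}+\prod_{j_*/2\le j\le j_*}2N^{3/2}2^{-j}\le e^{-c_0\beta^2N^2}
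$$

for $N\ge N_0(\beta)$. ∎

**Proof of Lemma 5.4.** Apply Lemma 5.3 with $T_0=ZX^{-1}$, $U=\eta I$ and $V=X^{-1}$. The hypothesis on $\mathcal E$ forces $[X^{-1}]_\beta<20/\eta$ for large $N$. This proves part 1.

For fixed $\kappa$, the quantity in part 2 is locally Lipschitz in $z$, uniformly in $N$. We may therefore assume that $z$ is not real. Put $L=zX-Z-\eta G$, which is almost surely invertible, and fix a small $\beta>0$.

In this proof $C$ depends only on $\eta,b,z$, and **not on $\beta$**. An event is *negligible* if its probability is at most $e^{-c(\beta)N^2}$ for large $N$. Note that $\|L\|\le C$ on $\mathcal E$.

Partition the coordinates into $200$ groups of size at most $N/100$. Fix one group. Let $E$ be its coordinate isometry and $\mathcal C$ the range of $E$.

*Step 1: resampling rows.* The space $\mathcal V=L^{-1}\mathcal C$ is the kernel of the rows of $L$ outside the group. Choose a real isometry $Y$ onto $(\mathcal V+\overline{\mathcal V})^\perp$ as a function of those rows. Put

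$$
\Gamma=E^\top GY,\qquad L_1=L+\eta E\Gamma Y^\top .
$$

Given those rows, $\Gamma$ is Gaussian and independent of $L_1$. Since $Y^\top L^{-1}E=0$, we have

$$
L_1^{-1}=L^{-1}-\eta L^{-1}E\Gamma Y^\top L^{-1}.
$$

Hence $L_1^{-1}E=L^{-1}E$ and $Y^\top L_1^{-1}=Y^\top L^{-1}$, and

$$
XL^{-1}=XL_1^{-1}+\eta\,(XL_1^{-1}E)\,\Gamma\,(Y^\top L_1^{-1}).
$$

On $\mathcal E$, the matrix $XL^{-1}=(zI-(Z+\eta G)X^{-1})^{-1}$ has spectral radius at most $1/(|z|-1)$. Apply Lemma 5.3 to $(|z|-1)XL^{-1}$, conditionally on $L_1$ and $Y$. On $\mathcal E$, outside a negligible event,

$$
[\Lambda]_\beta\le C,\qquad \Lambda:=Y^\top L^{-1}XL^{-1}E. \tag{7.4}
$$

*Step 2: $\Lambda$ controls $L^{-1}E$ off a small subspace.* By part 1, there are $s_0=s_0(\eta)>0$ and a real subspace $\mathcal H$ of dimension at most $N/100$ such that

$$
\operatorname{dist}(X^{-1}e,\mathcal H)\le|e|/s_0\qquad\text{for all }e.
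$$

Set

$$
\mathcal S_1=X^{-1}\mathcal C+\mathcal H,\qquad \mathcal S=\mathcal S_1+X^{-1}(Z+\eta G)\mathcal S_1 .
$$

For a vector $u$, put $\xi=L^{-1}Eu$. By the definition of $\Lambda$, we can write

$$
L^{-1}X\xi=v+\bar w+e,\qquad v,w\in\mathcal V,\quad|e|=|\Lambda u|.
$$

Apply $L=\bar L+(z-\bar z)X$, and note that $Lv$ and $\bar L\bar w$ lie in $\mathcal C$. This gives $X(\xi-(z-\bar z)\bar w)-Le\in\mathcal C$. So, on $\mathcal E$,

$$
\xi-(z-\bar z)\bar w=s+e',\qquad s\in\mathcal S_1,\quad |e'|\le C|\Lambda u|.
$$

Now apply $\bar L$ and use $\bar L\xi=Eu-(z-\bar z)X\xi$. We get

$$
(z-\bar z)X\xi+\bar Ls+\bar Le'\in\mathcal C.
$$

Since $X^{-1}\bar Ls\in\mathcal S$, it follows that

$$
\operatorname{dist}(\xi,\mathcal S)\le C|\Lambda u|. \tag{7.5}
$$

*Step 3: $L$ is bounded below on most of $\mathcal S$.* Let $\mathcal S_2=\mathcal S\cap\mathcal S_1^\perp$. Both $\mathcal S_1$ and $\mathcal S_2$ have dimension at most $N/50$. Let $\Pi_1$ and $\Pi_2$ project onto

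$$
(X\mathcal S_1+Z\mathcal S_1)^\perp\qquad\text{and}\qquad(X\mathcal S+Z\mathcal S+G\mathcal S_1)^\perp,
$$

respectively. Both have rank at least $0.9N$. We have $\Pi_iL=-\eta\Pi_iG$ on $\mathcal S_i$, and $\Pi_2L=0$ on $\mathcal S_1$.

The pair $(\mathcal S_1,\Pi_1)$ is deterministic, and $(\mathcal S_2,\Pi_2)$ depends only on $G|_{\mathcal S_1}$. So each $\Pi_iG|_{\mathcal S_i}$ is a Gaussian matrix, conditionally on $G|_{\mathcal S_1}$ when $i=2$.

Since $\sqrt{0.9}-\sqrt{0.02}>3/4$, (G2) shows that the $1$-Lipschitz function $(\sum_l(3/4-\sigma_l)_+^2)^{1/2}$ of such a matrix has median zero. By (G1), outside a negligible event, each of the two matrices has at most $\beta N$ singular values below $1/2$.

Removing the corresponding directions leaves a subspace $\mathcal S'\subset\mathcal S$ of codimension at most $2\beta N$. For $s=s_1+s_2\in\mathcal S'$ with $s_i\in\mathcal S_i$,

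$$
|Ls|\ge\tfrac\eta2|s_2|,\qquad |Ls|\ge\tfrac\eta2|s_1|-\|L\||s_2|.
$$

Thus $|s|\le C|Ls|$ on $\mathcal S'$.

Restrict $u$ so that the projection of $\xi$ onto $\mathcal S$ lies in $\mathcal S'$. This costs at most $2\beta N$ dimensions. For these $u$, (7.5) and $|L\xi|=|u|$ give

$$
|L^{-1}Eu|\le C(|u|+|\Lambda u|).
$$

By (7.4), $[L^{-1}E]_{3\beta}\le C$. Summing over the $200$ groups, we obtain

$$
[L^{-1}]_{600\beta}\le C_0\qquad\text{on }\mathcal E\text{, outside a negligible event,} \tag{7.6}
$$

where $C_0$ does not depend on $\beta$.

*Step 4: removing the noise.* Put $C_1=C_0^2+1$. Choose $\kappa'\in(0,1)$ with $\kappa'(1+\eta^2C_1)\le\kappa$, and take $\beta=\kappa'^2/600$. By (7.6),

$$
h_N:=N^{-1}\operatorname{Tr}(LL^*+\kappa'^2I)^{-1}\le C_1
$$

with probability at least $e^{-o(N^2)}$. The function $h_N$ is $O(N^{-1/2})$-Lipschitz in $G$. So (G1) gives $\limsup\mathbb Eh_N\le C_1$.

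Pass to a subsequence attaining the upper limit in part 2, along which the spectral distribution of $(zX-Z)(zX-Z)^*$ converges to some $\mu$. By (G3), $h_N\to h\le C_1$. Since $\kappa'(1+\eta^2h)\le\kappa$,

$$
\int\frac{d\mu(s)}{s+\kappa^2}\le\int\frac{d\mu(s)}{s+\kappa'^2(1+\eta^2h)^2}=\frac h{1+\eta^2h}\le\eta^{-2}.
$$

This proves part 2. ∎

### 7.3. Proofs in Section 6

**Proof of Lemma 6.2.** For every target and every $|z|\ge1$, the smallest singular value of $[zI-\hat A,-\hat B]$ is at least $r_u-\delta$. So every target is stabilizable, by the Hautus test.

Suppose there are targets $\hat\theta_i$ with $\|P^*_{\hat\theta_i}\|\to\infty$. Form the bounded operators $\mathbf A=\bigoplus_i\hat A_i$ and $\mathbf B=\bigoplus_i\hat B_i$ between complex Hilbert spaces. The operator

$$
F(\zeta)=[I-\zeta\mathbf A,\,-\zeta\mathbf B]
$$

is right invertible for $|\zeta|\le1$, and hence on a slightly larger disc.

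Allan's theorem [1] states that a holomorphic function from a disc to a unital Banach algebra, if right invertible at each point, has a holomorphic right inverse. It applies here because the domain and range of $F(\zeta)$ are isomorphic Hilbert spaces.

The Taylor coefficients $(\mathbf X_s,\mathbf U_s)$ of this right inverse decay geometrically and satisfy

$$
\mathbf X_0=I,\qquad \mathbf X_{s+1}=\mathbf A\mathbf X_s+\mathbf B\mathbf U_s.
$$

Compress to the $i$th summand and take real parts. For every $x_0$, this gives a control sequence in $\hat\theta_i$ whose noiseless quadratic cost is at most $C|x_0|^2$, with $C$ independent of $i$. The minimum of that cost over all control sequences is $x_0^\top P^*_{\hat\theta_i}x_0$. This contradicts $\|P^*_{\hat\theta_i}\|\to\infty$. ∎
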